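# Strong convergence of the self-adaptive method for split feasibility problems with unbounded operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive step-size for the split feasibility problem does not involve the operator norm, so it makes sense when this norm is infinite. We determine when the method converges for a consistent equation $Ax=b$, where $A$ is a closed, densely defined operator between Hilbert spaces and the initial residual $r$ lies in the domain of every power of $AA^*$. Without an anchor, it converges to a solution for all admissible relaxation parameters if and only if Carleman's condition $\sum_n\|(AA^*)^nr\|^{-1/n}=\infty$ holds. With a Halpern anchor, it converges to the nearest solution for all admissible parameters if and only if $\sup_n\|(AA^*)^nr\|^{1/n}<\infty$. We also show that the over-relaxed unanchored steps are, up to constant factors in size and index, the reciprocals of the power-method estimates of $\|A\|^2$. Applications are given to inconsistent equations and to constraints described by finitely many balls and half-spaces.

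**Mathematics Subject Classification.** 47J25, 47B25, 65J10, 90C25.

**Keywords.** Split feasibility problem, self-adaptive method, strong convergence, unbounded operator, quasi-analytic vector.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:D(A)\subset H_1\to H_2$ be a closed, densely defined linear operator. The split feasibility problem (SFP), which goes back to Censor and Elfving [6], asks for a point of
$$\Omega=\{x\in C\cap D(A):Ax\in Q\}.$$

For bounded $A$, Byrne [2] introduced the CQ-algorithm
$$x_{n+1}=P_C(x_n-\mu_nA^*y_n),\qquad y_n=(I-P_Q)Ax_n, \tag{1.1}$$
with a step-size smaller than $2/\|A\|^2$. To avoid computing $\|A\|$, López et al. [10] used a step-size of Polyak's type [12]:
$$\mu_n=\frac{\rho_n}{2}\,\frac{\|y_n\|^2}{\|A^*y_n\|^2}. \tag{1.2}$$
We set $\mu_n=0$ if $A^*y_n=0$. We call $\{\rho_n\}$ *admissible* if $0<\inf\rho_n\le\sup\rho_n<4$, and *over-relaxed* if in addition $\inf\rho_n>2$. For consistent problems, (1.1) with admissible parameters converges weakly to a solution. Yao et al. [18] obtained strong convergence to $P_\Omega u$ for the anchored scheme
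$$x_{n+1}=P_C\big[\alpha_nu+(1-\alpha_n)(x_n-\mu_nA^*y_n)\big], \tag{1.3}$$
where
$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{1.4}$$
Suantai, Shehu, Cholamjiak and Iyiola [16] extended (1.3) to Banach spaces. They also compared several relaxations numerically, and the fastest was $\rho_n=3n/(n+1)$.

These results remove $\|A\|$ from the algorithm, but their proofs still need it to be finite. Two questions remain. What quantity does the step (1.2) adapt to? Does the method work when $\|A\|=\infty$, as it is for differential operators?

In this work, we answer these questions for the equation $Ax=b$, that is, for $C=H_1$ and $Q=\{b\}$. We start at $x_0=u$ and put $r=Au-b$ and $S=AA^*$. We assume that $r$ lies in the domain of every power of $S$, which is what makes the iteration well defined. Let
$$\Gamma_n=\frac{\|S^{n+1}r\|}{\|S^nr\|}\quad(n\ge0),\qquad \Lambda_n=\Big(\frac{\|S^nr\|}{\|r\|}\Big)^{1/n}\quad(n\ge1). \tag{1.5}$$
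These are the estimates of $\|A\|^2$ given by the power method started at $r$. We prove the following.

1. For over-relaxed parameters, the steps of (1.1) satisfy $1/(K\Gamma_{2n})\le\mu_n\le K/\Gamma_{\lfloor(n-1)/2\rfloor}$ for $n\ge1$, where $K$ depends only on $\inf\rho_n$ (Theorem 3.3). For consistent equations, this gives error bounds in which $\|A\|$ does not occur (Theorem 3.5).

2. For a consistent equation, (1.1) converges to a solution for every admissible $\{\rho_n\}$ if and only if
$$\sum_{n\ge1}\frac1{\Lambda_n}=\infty. \tag{1.6}$$
Otherwise, for suitable parameters, it converges in norm to a point that is not a solution (Theorem 3.4).

3. For a consistent equation, (1.3) converges to $P_\Omega u$ for all admissible $\{\rho_n\}$ and all weights (1.4) if and only if $\sup\Lambda_n<\infty$. If $\alpha_n=(n+2)^{-a}$ with $0<a\le1$ and $A$ has closed range, we determine the permitted growth of $\Lambda_n$ up to a logarithm (Theorem 3.6).

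Condition (1.6) is Carleman's condition [3]. It says that $r$ is a quasi-analytic vector of $S$ in the sense of Nussbaum [11]. Section 4 treats inconsistent equations, and sets $C,Q$ built from balls and half-spaces. We do not treat arbitrary convex sets or Banach spaces, where projections and duality mappings need not preserve the domains of $A$ and $A^*$.

The closest earlier work is the following. For $\rho_n=2$, the residuals of (1.1) follow the steepest descent method. Its asymptotics were studied by Akaike [1] and Forsythe [7] for matrices, and by Pronzato et al. [13] for bounded operators. We use their idea of following the normalized spectral measure of the residual. Relaxed steps were studied in [14]. Caruso and Michelangeli [4] gave sufficient conditions of quasi-analytic type for the conjugate gradient method with unbounded operators. Later work on the CQ-method and on Polyak steps includes [5,9,19]. We know of no earlier necessary and sufficient condition for (1.2) with unbounded $A$, and Theorem 3.3 appears to be new even for matrices.

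## 2. Preliminaries and lemmas

We use standard facts about unbounded operators; see [15]. The operators $T=A^*A$ and $S=AA^*$ are self-adjoint and nonnegative, with $\ker T=\ker A$ and $\ker S=\ker A^*$. Put $D^\infty(S)=\bigcap_nD(S^n)$, and similarly for $T$. Then $A$ maps $D^\infty(T)$ into $D^\infty(S)$, and $A^*$ maps $D^\infty(S)$ into $D^\infty(T)$. If $x\in D(A)$ has spectral measure $\omega$ with respect to $T$, then $Ax$ has spectral measure $\lambda\,d\omega(\lambda)$ with respect to $S$.

For $y\in D^\infty(S)\setminus\ker S$, define
$$\ell(y)=\frac{\langle Sy,y\rangle}{\|y\|^2},\qquad \sigma(y)=\frac{\|Sy\|}{\|y\|}\ge\ell(y)>0.$$
By Hölder's inequality, $j\mapsto\log\|S^jy\|$ is convex on $[0,\infty)$. In particular,
$$\|S^{j+1}y\|\ge\sigma(y)\|S^jy\|\quad(j\ge0),\qquad \|S^{3/2}y\|^2\ge\sigma(y)\|Sy\|^2. \tag{2.1}$$
For the same reason, both sequences in (1.5) are nondecreasing. Their common limit is the supremum of the support of the spectral measure of $r$.

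**Lemma 2.1** (Chebyshev's inequality). *If $f,g$ are nonnegative and nondecreasing on an interval that carries a probability measure $\nu$, then $\int fg\,d\nu\ge\int f\,d\nu\int g\,d\nu$.*

**Lemma 2.2** (Carleman's inequality). *For positive $a_1,\dots,a_n$,*
$$\sum_{k=1}^n(a_1\cdots a_k)^{1/k}\le3\sum_{k=1}^na_k.$$

**Lemma 2.3** (see [17]). *Let $a_n\ge0$ and $\zeta\ge0$, and let (1.4) hold. If $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\zeta_n$ for large $n$ and $\limsup\zeta_n\le\zeta$, then $\limsup a_n\le\zeta$.*

## 3. Main results

The first lemma says that over-relaxed steps cannot reduce the Rayleigh quotient by more than a fixed factor, however many steps are taken. The perturbations $z_k$ are needed only for the anchored scheme.

**Lemma 3.1.** *Let $1<m_*<2$ and $D\ge0$. There is $\kappa\in(0,1)$, depending only on $m_*$ and $D$, with the following property. Let $y_0,\dots,y_N\in D^\infty(S)\setminus\ker S$ and $\theta=\ell(y_0)$. Suppose that, for $k<N$, the vector $y_{k+1}$ is a multiple of $v_k/\|v_k\|+z_k$, where*
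$$v_k=y_k-\frac{m_k}{\ell(y_k)}Sy_k,\qquad m_*\le m_k\le2,\qquad \|z_k\|\le D,$$
*and that*
$$\sum_{k<N}\|\mathbf 1_{(\kappa\theta,\infty)}(S)S^{1/2}z_k\|\le\kappa\theta^{1/2}. \tag{3.1}$$
*Then $\ell(y_k)\ge\kappa\theta$ for all $k\le N$.*

*Proof.* Note that $v_k\ne0$, since $\langle v_k,y_k\rangle=(1-m_k)\|y_k\|^2$. It suffices to estimate $\ell(y_N)$. Condition (3.1) remains true when $\theta$ increases, so we may discard the terms preceding an index at which $\ell(y_k)$ is largest. After rescaling $S$, we have $\ell(y_k)\le\ell(y_0)=1$ for all $k$.

Put $\beta=m_*^{-1/2}$ and $s_k=\ell(y_k)/m_k\le\beta^2$. Let $\nu_y$ be the spectral measure of $y/\|y\|$, let $h(\lambda)=(\lambda-\beta)_+$, and define
$$\varphi(y)=\Big(\int h\,d\nu_y\Big)^{1/2},\qquad \psi_p(y)=\Big(\int_{\lambda>\beta^p}\lambda\,d\nu_y\Big)^{1/2}\quad(p\ge1).$$
Then $\varphi^2\le\psi_p^2\le\ell$, and $\varphi(y_0)^2\ge1-\beta$. Let $E=2(1+D)$, and fix an integer $P\ge1$ with $(\beta-\beta^2)^2\ge10E^2\beta^P$.

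*Step 1: one unperturbed step.* We drop the index $k$. The measure $\nu_v$ is proportional to $(\lambda-s)^2d\nu_y$. If $\varphi(y)>0$, then:

- (a) $\varphi(v)\ge(1-\beta)\varphi(y)$;
- (b) if $s\le\beta^p$, then $\varphi(v)/\psi_p(v)\ge\varphi(y)/\psi_p(y)$;
- (c) if $s\le\beta^P$, then $\varphi(v)\ge\min\{2^{-1/2},E\varphi(y)\}$.

For (a), let $g(\lambda)=\max\{\lambda,\beta\}^2$. We have $(\lambda-s)^2\le g(\lambda)$ for $\lambda\ge0$, and $(\lambda-s)^2\ge(1-\beta)^2g(\lambda)$ for $\lambda\ge\beta$. Now apply Lemma 2.1 to $h$ and $g$.

For (b), apply Lemma 2.1 on $(\beta^p,\infty)$ to $h(\lambda)/\lambda$ and $(\lambda-s)^2$, with the probability measure proportional to $\lambda\,d\nu_y$.

For (c), put $I=\int h(\lambda)(\lambda-s)^2d\nu_y\ge(\beta-\beta^2)^2\varphi(y)^2$. Since $h\ge1$ on $(2,\infty)$ and $\ell(y)\le2s$,
$$\int(\lambda-s)^2d\nu_y\le s^2+2\ell(y)+I\le5s+I.$$
Thus $\varphi(v)^2\ge\min\{1/2,I/(10s)\}$, which gives (c).

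*Step 2: constants and perturbations.* Define
$$c=\frac{1-\beta}{E},\qquad \eta_1=(1-\beta)^{1/2},\qquad \eta_{p+1}=\frac{c\eta_p}{2}(\beta^{p-1}-\beta^p)^{1/2},$$
$$\zeta=(1-\beta)c\eta_P,\qquad \kappa=\min\{\beta^P,\ \zeta/4,\ (c\eta_P)^2\}.$$
We prove by induction that $\varphi(y_k)\ge c\eta_P$. This implies the lemma, and it holds for $k=0$.

Suppose that it holds for all indices $j\le k$, where $k<N$. By (a), $\varphi(v_j)\ge\zeta$ for these $j$. Let $\varepsilon_j$ be the $j$th term in (3.1), so that $\sum\varepsilon_j\le\zeta/4$. The triangle inequality gives, for $j\le k$ and $p\le P$,
$$\varphi(y_{j+1})\ge\frac{\varphi(v_j)-\varepsilon_j}{1+D}\ge\frac{\varphi(v_j)}E\ge c\,\varphi(y_j), \tag{3.2}$$
$$\frac{\varphi(y_{j+1})}{\psi_p(y_{j+1})}\ge\frac{\varphi(v_j)-\varepsilon_j}{\psi_p(v_j)+\varepsilon_j}\ge\Big(1-\frac{2\varepsilon_j}\zeta\Big)\frac{\varphi(v_j)}{\psi_p(v_j)}. \tag{3.3}$$
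The product of all the factors $1-2\varepsilon_j/\zeta$ is at least $1/2$.

*Step 3.* We claim that, for $1\le p\le P$ and $j\le k$,
$$\varphi(y_j)<\eta_p\quad\Longrightarrow\quad s_j\le\beta^p. \tag{3.4}$$
This is clear for $p=1$. Assume it for some $p<P$, and let $\varphi(y_j)<\eta_{p+1}$. Since $\varphi(y_0)\ge\eta_1$, there is a last index $i<j$ with $\varphi(y_i)\ge\eta_p$. By (3.2) and $\psi_p(y_{i+1})\le1$, the ratio $\varphi/\psi_p$ is at least $c\eta_p$ at $y_{i+1}$. By (3.4), statement (b) applies at the steps $i+1,\dots,j-1$. So (3.3) shows that the ratio is at least $c\eta_p/2$ at $y_j$. Therefore
$$\ell(y_j)\le\beta^p+\psi_p(y_j)^2\le\beta^p+\Big(\frac{2\eta_{p+1}}{c\eta_p}\Big)^2=\beta^{p-1}.$$
Hence $s_j\le\beta^{p+1}$, and the claim follows.

We now finish the induction. If $\varphi(y_k)\ge\eta_P$, use (3.2). Otherwise $s_k\le\beta^P$ by (3.4), and (c) with (3.2) gives
$$\varphi(y_{k+1})\ge\min\{2^{-1/2}/E,\varphi(y_k)\}\ge c\eta_P. \qquad\square$$

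The next lemma uses a counting argument familiar from the theory of quasi-analytic classes. For a finite-dimensional subspace $Y\subset D^\infty(S)$ not contained in $\ker S$, put $\Lambda_j(Y)=\|S^j|_Y\|^{1/j}$.

**Lemma 3.2.** *Suppose that $\sum_j1/\Lambda_j(Y)=\infty$. Let $\mu_n>0$ with $\sum\mu_n<\infty$, and let $B,c>0$. Suppose that each $y_n$ is a sum of at most $2n+2$ vectors $q(S)w$, where $w\in Y$, $\|w\|\le B$, and $q$ is a polynomial with*
$$|q(\lambda)|\le\prod_{k<n}(1+\mu_k\lambda),\qquad\lambda\ge0.$$
*If $\mu_n\langle Sy_n,y_n\rangle\ge c\|y_n\|^2$ for all $n$, then $\inf_n\|y_n\|=0$.*

*Proof.* Suppose that $\|y_n\|\ge\eta>0$ for all $n$. The function
$$\Phi(R)=\sum_{k:\ \mu_kR\ge c/2}\log(1+\mu_kR)$$
is nondecreasing, and
$$\int_0^\infty\frac{\Phi(R)}{R^2}\,dR=\sum_k\mu_k\int_{c/2}^\infty\frac{\log(1+t)}{t^2}\,dt<\infty. \tag{3.5}$$

Fix $j\ge1$, put $R=2\Lambda_j(Y)$, and let $n$ be the first index with $\mu_nR<c/2$. If $n\ge j$, then $\Phi(R)\ge j\log(1+c/2)$. Suppose that $n<j$. For $\lambda>R$ we have
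$$(\lambda/R)^{1/2}\prod_{k<n}(1+\mu_k\lambda)\le(\lambda/R)^j\exp\Phi(R).$$
Since $\langle Sy_n,y_n\rangle\ge2R\|y_n\|^2$, it follows that
$$\eta\le\|y_n\|\le\|\mathbf 1_{(R,\infty)}(S)(S/R)^{1/2}y_n\|\le2jB\,2^{-j}\exp\Phi(R).$$

Combining the two cases, there are $c'>0$ and $j_0$ with $\Phi(2\Lambda_j(Y))\ge c'j$ for $j\ge j_0$. So, for each $R>0$, at most $\Phi(R)/c'$ indices $j\ge j_0$ satisfy $2\Lambda_j(Y)\le R$. Integrating this count against $R^{-2}dR$ and using (3.5), we get $\sum_j1/\Lambda_j(Y)<\infty$. This is a contradiction. $\square$

For the rest of this section, $C=H_1$, $Q=\{b\}$, $x_0=u\in D(A)$, and $\mu_n$ is given by (1.2). We assume that
$$r=Au-b\in D^\infty(S)\setminus\ker S. \tag{3.6}$$
Write
$$r_n=Ax_n-b,\qquad m_n=\rho_n/2,\qquad \ell_n=\ell(r_n),\qquad \sigma_n=\sigma(r_n),\qquad t_n=\sum_{k<n}\mu_k.$$
Then $\mu_n=m_n/\ell_n$ whenever $Sr_n\neq0$. Both schemes satisfy
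$$r_{n+1}=\alpha_nr+(1-\alpha_n)(I-\mu_nS)r_n, \tag{3.7}$$
with $\alpha_n=0$ for (1.1). Thus (3.6) makes all iterates well defined. Conversely, if all iterates are defined and all steps are positive, then the span of the $r_n$ lies in $D(S)$ and is invariant under $S$, so (3.6) holds.

**Theorem 3.3.** *Let $\{\rho_n\}$ be over-relaxed, and let $\{x_n\}$ be generated by (1.1). The equation $Ax=b$ need not be consistent. There is $K$, depending only on $\inf\rho_n$, such that $\mu_j\le K\mu_i$ for $i\le j$ and, for $n\ge1$,*
$$\frac1{K\Gamma_{2n}}\le\mu_n\le\frac K{\Gamma_{\lfloor(n-1)/2\rfloor}}, \tag{3.8}$$
$$\frac1K\sum_{k=1}^n\frac1{\Lambda_k}\le t_n\le\mu_0+K\sum_{k=1}^n\frac1{\Lambda_k}. \tag{3.9}$$

*Proof.* Put $m_*=\inf m_n$ and $\delta=1-1/m_*$. The symbol $\lesssim$ allows a factor depending only on $m_*$.

Suppose that $Sr_k\ne0$. By (2.1), $\mu_k\|S^{j+1}r_k\|\ge m_*\|S^jr_k\|$ for all real $j\ge0$. Hence
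$$\delta\mu_k\|S^{j+1}r_k\|\le\|S^jr_{k+1}\|\le2\mu_k\|S^{j+1}r_k\|. \tag{3.10}$$
In particular, $Sr_k\ne0$ for every $k$, by induction. Taking $j=0$ and $j=1/2$ in (3.10) and using (2.1), we get $\ell_{k+1}\ge\delta^2\sigma_k/4$. Lemma 3.1, with $z_k=0$, now gives
$$\ell_i\le\sigma_i\lesssim\ell_j\le\sigma_j\qquad(i<j). \tag{3.11}$$
Since $1\le\mu_k\ell_k\le2$, the first assertion follows.

We estimate $\|r_n\|/(\mu_0\cdots\mu_{n-1}\|r\|)$ in two ways. Using (3.10) with $j=n-1-k$, it lies between $\delta^n\Lambda_n^n$ and $2^n\Lambda_n^n$. Using $j=0$, it lies between $\delta^n$ and $2^n$ times $\sigma_0\cdots\sigma_{n-1}$. Since $\Lambda_n^n=\Gamma_0\cdots\Gamma_{n-1}$, we obtain
$$\Big(\frac\delta2\Big)^n\le\frac{\sigma_0\cdots\sigma_{n-1}}{\Gamma_0\cdots\Gamma_{n-1}}\le\Big(\frac2\delta\Big)^n. \tag{3.12}$$
By (3.11) and (3.12), $\Lambda_k\lesssim\ell_k$ for $k\ge1$. This gives the upper bound in (3.9). The lower bound follows from $\mu_k\ge1/\sigma_k$, (3.12) and Lemma 2.2.

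Finally, apply (3.12) with $n$ and with $2n+1$. The geometric means of $\sigma_n,\dots,\sigma_{2n}$ and of $\Gamma_n,\dots,\Gamma_{2n}$ differ by a factor of at most $(2/\delta)^3$. By (3.11), $\ell_n\lesssim\Gamma_{2n}$, and $\Gamma_n\lesssim\ell_j$ for $j\ge2n+1$. This proves (3.8). $\square$

When $\Omega\ne\emptyset$, it is a closed affine subspace. We put $x^\dagger=P_\Omega u$ and $e_n=x_n-x^\dagger$. Then $e_n\in D^\infty(T)\cap(\ker A)^\perp$ and $Ae_n=r_n$. Expanding the square gives
$$\|e_n-\mu_nTe_n\|^2=\|e_n\|^2-(2-m_n)\mu_n\|r_n\|^2. \tag{3.13}$$
Let $\omega$ be the spectral measure of $e_0$ for $T$. It has the same null sets as the spectral measure $d\nu=\lambda\,d\omega$ of $r$ for $S$.

**Theorem 3.4.** *Let $\Omega\ne\emptyset$, and let $\{x_n\}$ be generated by (1.1).*

1. *For every admissible $\{\rho_n\}$, the sequence $\{x_n\}$ converges in norm.*
2. *The limit is a solution for every admissible $\{\rho_n\}$ if and only if (1.6) holds. It is then $P_\Omega u$.*
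3. *If (1.6) fails and $\nu$ is not purely atomic, then no over-relaxed $\{\rho_n\}$ yields a solution.*

*Proof.* By (3.13), $\|e_n\|$ converges and $\sum\mu_n\|r_n\|^2<\infty$.

For (1), we use the argument of Hanke et al. [8]. Given $i<j$, choose $p\in[i,j]$ with $\|r_p\|$ minimal. For $k\in\{i,j\}$,
$$|\langle e_k-e_p,e_p\rangle|\le\sum_{h=i}^{j-1}\mu_h\|r_h\|\|r_p\|\le\sum_{h\ge i}\mu_h\|r_h\|^2.$$
Since $\|e_k-e_p\|^2=\|e_k\|^2-\|e_p\|^2-2\langle e_k-e_p,e_p\rangle$, the sequence $\{e_n\}$ is Cauchy. Its limit $e_\infty$ lies in $(\ker A)^\perp$. So $\lim x_n$ is a solution exactly when $e_\infty=0$.

Assume (1.6). If some $r_n$ vanishes, the sequence is eventually equal to $x^\dagger$. Otherwise all steps are positive, and $\liminf\|r_n\|=0$. Indeed, this follows from $\sum\mu_n\|r_n\|^2<\infty$ if $\sum\mu_n=\infty$, and from Lemma 3.2 with $Y=\operatorname{span}\{r\}$ if $\sum\mu_n<\infty$. Since $A$ is closed, $e_\infty\in\ker A$. Hence $e_\infty=0$.

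Now assume that (1.6) fails and that $\{\rho_n\}$ is over-relaxed. By (3.9), $\sum\mu_n<\infty$. Therefore
$$F(\lambda)=\prod_{k\ge0}(1-\mu_k\lambda) \tag{3.14}$$
is an entire function whose only zeros are the points $1/\mu_k$. The partial products converge to $F$ pointwise, and they converge in $L^2(\omega)$ by (1). Thus $\|e_\infty\|^2=\int F^2d\omega$. This is positive if $\omega$ is not purely atomic, which proves (3).

If $\omega$ has an atom $\lambda_*$, choose $\rho_k\in\{3,7/2\}$ successively so that $\mu_k\lambda_*\ne1$. Then $F(\lambda_*)\ne0$, and again $e_\infty\ne0$. This completes the proof of (2). $\square$

Together with (3.9), the next result estimates the error in terms of the data and the relaxation bounds alone.

**Theorem 3.5.** *Let $\Omega\ne\emptyset$, let $\{\rho_n\}$ be over-relaxed, and let $\{x_n\}$ be generated by (1.1). Put $a=\ell_0/(4K)$, with $K$ as in Theorem 3.3. There is $c>0$, depending only on $\inf\rho_n$ and $\sup\rho_n$, such that*
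$$\|\mathbf 1_{[0,a]}(T)\exp(-2t_nT)e_0\|\le\|x_n-P_\Omega u\|\le\|\exp(-ct_nT)e_0\|,\qquad n\ge0.$$

*Proof.* We have $e_n=q_n(T)e_0$ with $q_n(\lambda)=\prod_{k<n}(1-\mu_k\lambda)$. Since $\mu_ka\le1/2$,
$$\exp(-2t_n\lambda)\le q_n(\lambda)\le\exp(-t_n\lambda),\qquad0\le\lambda\le a. \tag{3.15}$$
This proves the lower bound.

Put $\varepsilon=2-\sup m_n$, $c=\varepsilon a/(2a+2\ell_0)<1$ and $G(t)=\|\exp(-tT)e_0\|^2$. Assume inductively that $\|e_n\|^2\le G(t)$, where $t=ct_n$. From $\lambda\ge a-(a-\lambda)_+$ and (3.15), we get
$$\|r_n\|^2\ge a\big(\|e_n\|^2-G(t)\big)+I,\qquad I=\int\min\{\lambda,a\}\exp(-2t\lambda)\,d\omega.$$
The probability measure proportional to $\exp(-2t\lambda)d\nu$ has mean at most $\ell_0$, because the weight is nonincreasing. By Jensen's inequality,
$$I\ge\int\frac a{a+\lambda}\exp(-2t\lambda)\,d\nu\ge-\frac{a\,G'(t)}{2(a+\ell_0)}.$$
Using (3.13), $\varepsilon\mu_na\le1$ and the convexity of $G$, we conclude that
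$$\|e_{n+1}\|^2\le G(t)-\varepsilon\mu_nI\le G(t)+c\mu_nG'(t)\le G(ct_{n+1}).\qquad\square$$

We turn to the anchored scheme. Call a sequence satisfying (1.4) *regular* if $0\le1/\alpha_{n+1}-1/\alpha_n\le B$ for some $B$ and all $n$. Examples are $\alpha_n=(n+2)^{-a}$ with $0<a\le1$.

**Theorem 3.6.** *Let $\Omega\ne\emptyset$, and let $\{x_n\}$ be generated by (1.3).*

1. *We have $x_n\to P_\Omega u$ for all admissible $\{\rho_n\}$ and all $\{\alpha_n\}$ satisfying (1.4) if and only if $\sup\Lambda_n<\infty$.*
2. *Let $\{\alpha_n\}$ be regular. If $\limsup\alpha_n\Lambda_n>0$, there are $\rho_n\in\{3,7/2\}$ for which $x_n\not\to P_\Omega u$.*
3. *Let $\{\alpha_n\}$ be regular, and let $A$ have closed range. If $\alpha_n\Lambda_{\lceil2n\log n\rceil}\to0$, then $x_n\to P_\Omega u$ for every admissible $\{\rho_n\}$.*

*Proof.* By scaling, let $\|r\|=1$. Put $w_n=e_n-\mu_nTe_n$, so that $e_{n+1}=\alpha_ne_0+(1-\alpha_n)w_n$. By (3.13), $\|e_n\|\le\|e_0\|$ for all $n$.

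*Proof of (2).* At each step, choose $m_k\in\{3/2,7/4\}$ to maximize $\|r_{k+1}\|$. We first show that $\|r_k\|\ge\alpha_k/21$. This holds for $k=0$. Suppose that it holds for $k$, and put $g=Sr_k/\ell_k$, so that $\|g\|\ge\|r_k\|$. The two candidates for $r_{k+1}$ differ by $(1-\alpha_k)g/4$. Hence $(1-\alpha_k)\|g\|\le8\|r_{k+1}\|$. Applying (3.7) to the candidate with $m_k=3/2$ gives
$$\alpha_{k+1}\le\alpha_k\le\|r_{k+1}\|+\tfrac52(1-\alpha_k)\|g\|\le21\|r_{k+1}\|.$$

Let $v_k=(I-\mu_kS)r_k$. Then $\|v_k\|\ge(m_k-1)\|r_k\|\ge\alpha_k/42$. So $r_{k+1}$ is a multiple of
$$v_k/\|v_k\|+c_kr,\qquad 0\le c_k\le D:=42/(1-\alpha_0). \tag{3.16}$$

Next we find large Rayleigh quotients. Put $\theta_n=\max_{k\le n}\ell_k$ and $K_1=2/(1-\alpha_0)$. The identity
$$Te_k=\frac1{\mu_k}\Big(e_k-\frac{e_{k+1}-\alpha_ke_0}{1-\alpha_k}\Big)$$
writes $Te_k$ as a combination of $e_0,e_k,e_{k+1}$ whose coefficients have absolute sum at most $K_1\ell_k$. Iterating it, we obtain
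$$\Lambda_n^{n+1/2}\le\|S^{n+1/2}r\|=\|T^{n+1}e_0\|\le(K_1\theta_n)^{n+1}\|e_0\|.$$
By hypothesis, there is $\eta>0$ with $\Lambda_n\ge\eta/\alpha_n$ for infinitely many $n$. Since $1/\alpha_n=O(n)$, there is $c>0$ with $\theta_n\ge c/\alpha_n$ for these $n$. As $1/\alpha_n$ is nondecreasing and unbounded, it follows that
$$\ell_i\ge c/\alpha_i\quad\text{for infinitely many }i.$$

For such an $i$, let $N=\lceil1/\alpha_i\rceil=O(\ell_i)$. Take $\kappa$ from Lemma 3.1, with $m_*=3/2$ and $D$ as in (3.16). For the vectors $r_i,\dots,r_{i+N}$, the left side of (3.1) is at most
$$ND(\kappa\ell_i)^{-3/2}\|S^2r\|,$$
which tends to zero. So the lemma applies for large $i$. Together with regularity, it gives a constant $K_2$ such that
$$\mu_k\le K_2\alpha_i,\qquad \frac{\alpha_i}{1+2B}\le\alpha_k\le\alpha_i\qquad(i\le k\le i+N).$$
On the other hand,
$$\langle e_{k+1}-e_k,e_0\rangle\ge\alpha_k\|e_0\|^2-\big(\alpha_k\|e_0\|+\mu_k\|Te_0\|\big)\|e_k\|.$$
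If $e_k\to0$, summing over $i\le k<i+N$ gives $\langle e_{i+N}-e_i,e_0\rangle\ge\|e_0\|^2/(2+4B)$ for infinitely many $i$. This is impossible, and (2) follows.

*A sufficient condition.* Let (1.4) hold and let $\{\rho_n\}$ be admissible. We show that $e_n\to0$ provided that
$$\|A^*r_n\|^2\le R_n\|r_n\|^2+o(1),\qquad \inf R_n>0,\qquad \alpha_nR_n\to0. \tag{3.17}$$
Put $\Delta_n=\mu_n\|r_n\|^2$ and $\varepsilon=2-\sup m_n$. Given $\eta>0$, choose $y\in D(A^*)$ with $\|e_0-A^*y\|\le\eta$. Since $\|w_n-e_n\|^2\le2\Delta_n$,
$$\langle e_0,w_n\rangle\le\eta\|e_0\|+\|y\|\|r_n\|+\|e_0\|\sqrt{2\Delta_n}.$$
When $\alpha_n\le1/2$, expanding the square and using (3.13) gives $\|e_{n+1}\|^2\le(1-\alpha_n)\|e_n\|^2+\alpha_n\zeta_n$, where
$$\zeta_n=2\eta\|e_0\|+\alpha_n\|e_0\|^2+\Big(2\|e_0\|\sqrt{2\Delta_n}-\frac{\varepsilon\Delta_n}{8\alpha_n}\Big)+\Big(2\|y\|\|r_n\|-\frac{\varepsilon\Delta_n}{8\alpha_n}\Big).$$
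The first bracket is at most a constant times $\alpha_n$. Along any subsequence on which $\|r_n\|$ stays away from zero, (3.17) gives $\Delta_n\ge c'\|r_n\|^2/R_n$ for some $c'>0$, so the second bracket is eventually negative. Hence $\limsup\zeta_n\le2\eta\|e_0\|$. Since $\eta$ is arbitrary, Lemma 2.3 gives $e_n\to0$.

*Proof of (1).* If $\sup\Lambda_n<\infty$, then $\nu$ is supported in $[0,\sup\Lambda_n]$. Each $r_n$ is a polynomial in $S$ applied to $r$, so (3.17) holds with constant $R_n$. If $\Lambda_n\to\infty$, define
$$1/\alpha_0=2,\qquad 1/\alpha_n=\min\{1+1/\alpha_{n-1},\,2+\Lambda_n\}.$$
This sequence is regular, and $\liminf\alpha_n\Lambda_n\ge1$. Now apply (2).

*Proof of (3).* Since $A$ has closed range and $r_n$ lies in it, the steps are bounded by some $\bar\mu$. By (3.7), $r_n=q_n(S)r$ with $|q_n(\lambda)|\le(1+\bar\mu\lambda)^n$. Put $J=\lceil2n\log n\rceil$ and $R_n=2\Lambda_J$. Then $\alpha_nR_n\to0$, and so $R_n=o(n)$. For large $n$,
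$$\int_{\lambda>R_n}\lambda q_n^2\,d\nu\le R_n(1+\bar\mu R_n)^{2n}\int(\lambda/R_n)^{2J}d\nu\le n^{2n+1}4^{-J}\to0.$$
Thus (3.17) holds. $\square$

**Remark 3.7.** Let $A$ have closed range and $\alpha_n=(n+2)^{-a}$, $0<a\le1$. For convergence under all admissible relaxations, $\Lambda_n=o(n^a)$ is necessary and $\Lambda_n=o((n/\log n)^a)$ is sufficient. We have not closed this logarithmic gap.

## 4. Applications

We first consider inconsistent equations. At a least-squares solution, the denominator of (1.2) vanishes while the numerator does not. Nevertheless, over-relaxed steps remain bounded by Theorem 3.3, and a least-squares solution can be recovered by averaging.

**Theorem 4.1.** *Let $C=H_1$ and $Q=\{b\}$, and assume (3.6). Suppose that $\|Ax-b\|$ attains its minimum on $D(A)$, and let $x^\dagger$ be the minimizer nearest to $u$. Let $\{x_n\}$ be generated by (1.1) and (1.2), with $x_0=u$ and $\{\rho_n\}$ over-relaxed. If (1.6) holds, in particular if $A$ is bounded, then*
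$$\bar x_n:=\frac1{t_n}\sum_{k<n}\mu_kx_k\to x^\dagger\quad\text{in norm}.$$
*If the spectral measure of $r$ is not purely atomic, then (1.6) is also necessary.*

*Proof.* Put $d=Ax^\dagger-b\in\ker A^*$, $e_n=x_n-x^\dagger$ and $\bar e_n=\bar x_n-x^\dagger$. Then $e_0\perp\ker T$, $e_{n+1}=(I-\mu_nT)e_n$, and
$$\|e_{n+1}\|^2=\|e_n\|^2-2\mu_n\|Ae_n\|^2+m_n\mu_n\big(\|Ae_n\|^2+\|d\|^2\big).$$
Hence $\|e_n\|^2\le\|e_0\|^2+2t_n\|d\|^2$.

Under (1.6), we have $t_n\to\infty$ by (3.9). Thus $T\bar e_n=(e_0-e_n)/t_n\to0$. With $a=\ell_0/(4K)$, this gives $\mathbf 1_{(a,\infty)}(T)\bar e_n\to0$. Estimate (3.15) does not use consistency. It shows that $\mathbf 1_{[0,a]}(T)e_n\to0$, and the same then holds for the weighted means. So $\bar e_n\to0$.

If (1.6) fails, then $t_n\to t_\infty<\infty$. We have $\bar e_n=\bar q_n(T)e_0$, where $\bar q_n(\lambda)\to(1-F(\lambda))/(t_\infty\lambda)$ for $\lambda>0$, with $F$ as in (3.14). This limit has at most countably many zeros. By Fatou's lemma, $\bar e_n\to0$ forces the spectral measure of $e_0$, and hence that of $r$, to be purely atomic. $\square$

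Next we allow constraints of the kind used in the experiments of [16], where $C$ is a half-space and $Q$ is a ball.

**Theorem 4.2.** *Let $C$ and $Q$ be intersections of finitely many closed balls and closed half-spaces, with $Q$ bounded and $\Omega\ne\emptyset$. The case $C=H_1$ is allowed. Let $u\in C$. Let $V$ be the span of $u$ and the centres and normals defining $C$, and let $W$ be the span of the centres and normals defining $Q$. Suppose that $V\subset D^\infty(T)$ and $W\subset D^\infty(S)$, and that $Y=AV+W\not\subset\ker S$ satisfies*
$$\sum_j1/\Lambda_j(Y)=\infty.$$
*Let $\{x_n\}$ be generated by (1.1) and (1.2), with $x_0=u$ and $\{\rho_n\}$ admissible. Then $\{x_n\}$ is well defined and $\liminf\operatorname{dist}(Ax_n,Q)=0$. If, moreover, $Az\in\operatorname{int}Q$ for some $z\in C\cap D(A)$, then $\{x_n\}$ converges in norm to a point of $\Omega$.*

*Proof.* Membership of $x$ in $C$ depends only on $P_Vx$ and $\|x-P_Vx\|$, and it is preserved when the latter decreases. Hence $P_Cx\in[0,1]x+V$. The same holds for $Q$ and $W$. By induction, $x_n\in D^\infty(T)$ and
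$$y_n=\tau_nAx_n+w_n,\qquad x_{n+1}=a_n(x_n-\mu_nA^*y_n)+v_n,$$
where $\tau_n,a_n\in[0,1]$, $w_n\in W$ and $v_n\in V$.

Put $d_n=\|y_n\|$. We may assume that $d_n>0$ for all $n$, since otherwise the sequence stops at a solution. For $z\in C\cap D(A)$, the characterization of $P_Q$ gives
$$\langle y_n,Ax_n-Az\rangle\ge d_n^2-d_n\operatorname{dist}(Az,Q).$$
Taking $z\in\Omega$ shows that $\mu_n>0$. For general $z\in C\cap D(A)$ we obtain
$$\|x_{n+1}-z\|^2\le\|x_n-\mu_nA^*y_n-z\|^2\le\|x_n-z\|^2-(2-m_n)\mu_nd_n^2+2\mu_nd_n\operatorname{dist}(Az,Q). \tag{4.1}$$
With $z\in\Omega$, this shows that $\{x_n\}$ and $\{v_n\}$ are bounded and that $\sum\mu_nd_n^2<\infty$. The sequence $w_n=P_W((1-\tau_n)Ax_n-P_QAx_n)$ is also bounded, because $Q$ is bounded and $W$ is a finite-dimensional subspace of $D(A^*)$. The recursion
$$Ax_{n+1}=a_n(I-\tau_n\mu_nS)Ax_n-a_n\mu_nSw_n+Av_n$$
now shows that $y_n$ has the form required in Lemma 3.2. We conclude that $\liminf d_n=0$, by that lemma if $\sum\mu_n<\infty$ and directly otherwise.

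Suppose that $z\in C\cap D(A)$ and that $Q$ contains the ball of radius $\delta>0$ about $Az$. Then the last term in (4.1) can be replaced by $-2\delta\mu_nd_n$. So $M=\sum\mu_nd_n<\infty$. Applying (4.1) with $x_p$ in place of $z$ gives
$$\|x_n-x_p\|^2\le2Md_p,\qquad n\ge p.$$
Hence $\{x_n\}$ is Cauchy, with limit $\bar x\in C$. Along a subsequence, $d_n\to0$ and $Ax_n$ converges weakly to a point of $Q$. The graph of $A$ is weakly closed, so $\bar x\in\Omega$. $\square$

## 5. Examples

**Example 5.1.** Let $H_1=L^2(\mathbb R)$ and $H_2=H_1\times H_1$, and let $Ax=(x,x')$ on the Sobolev space $W^{1,2}(\mathbb R)$. Then $A$ is closed and injective, it has closed range, and $T=I-d^2/dt^2$. Take $u=0$ and $b=Ax^\dagger$, where $x^\dagger$ has Fourier transform $\exp(-|\xi|^\gamma)$ with $\gamma>0$. The spectral measure of $r$ has no atoms. Up to a constant factor,
$$\|S^nr\|^2=\int_{\mathbb R}(1+\xi^2)^{2n+1}\exp(-2|\xi|^\gamma)\,d\xi.$$
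By Stirling's formula, $\Lambda_n$ is of order $n^{2/\gamma}$. Theorems 3.4 and 3.6 give the following.

1. If $\gamma\ge2$, then (1.1) converges to $x^\dagger$ for all admissible parameters.
2. If $\gamma<2$, then every over-relaxed run of (1.1) converges in norm to a function that is not a solution. This happens, for instance, for $x^\dagger(t)=1/(1+t^2)$ and $\rho_n=3$.
3. With $\alpha_n=(n+2)^{-a}$ and $0<a\le1$, the scheme (1.3) converges to $x^\dagger$ for all admissible $\{\rho_n\}$ if and only if $a\gamma>2$.

For a Gaussian $x^\dagger$, therefore, the unanchored method always succeeds, while the anchor $\alpha_n=1/(n+2)$ can destroy convergence to the solution.

For $1\le\gamma<2$, the failure in item 2 is due to the step-size rule. The weight $(1+\xi^2)^2\exp(-2|\xi|^\gamma)$ has an exponential moment, so polynomials are dense in its $L^2$ space. Approximating $1/(1+\xi^2)$ by even polynomials shows that $x^\dagger$ belongs to the closure of $\operatorname{span}\{T^kx^\dagger:k\ge1\}$, the space in which the iterates lie.

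**Example 5.2.** Theorem 3.3 fails for $\rho_n=2$. Let $0<\varepsilon<1$, let $A=\operatorname{diag}(\sqrt\varepsilon,1)$ on $\mathbb R^2$, and let $r=(\sqrt{1-\varepsilon},\sqrt\varepsilon)$. Consecutive residuals are nonzero and orthogonal, so $r_{2n}$ is parallel to $r$. Hence $\mu_{2n}=\mu_0>1/(2\varepsilon)$ for every $n$, whereas $\Gamma_n\to1$. No constant $K$ in (3.8) can serve for all $\varepsilon$.
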